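# The Size of Minimal Representations of Convex Polyhedral Sets by Constraints of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Telgen, a feasible linear system without redundant constraints and implicit equalities is as short as any linear system with the same solution set $S$. We compare such a system with all systems of polynomial constraints of degree at most $k$. Suppose that $S$ has dimension $r$ and $m_b\ge1$ facets. For every $k\ge2$, the least number of constraints is shown to lie between $\lceil m_b/k\rceil$ and $O(r^9\log 2r)\lceil m_b/k\rceil$. In fixed dimension, this determines it up to a constant factor. In particular, within its affine hull, $S$ is described by at most $(r+1)(r+2)$ inequalities of degree $O(m_br^7\log 2r)$. For fixed $r$, the linear dependence of this degree on $m_b$ is best possible.

**Key Words.** Minimal representation, convex polyhedral sets, polynomial inequalities, degree bounds.

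## 1. Introduction

The shortest description of a convex polyhedral set by linear constraints was characterized by Telgen (Ref. 1). It was found later that polynomial constraints allow much shorter descriptions: a polyhedron of dimension $r$ in $R^r$ never needs more than $r$ of them (Ref. 2). However, that construction gives no bound on the degrees in terms of the size of the linear system. Between these two extremes lies the question of how many constraints are needed when the degree is prescribed. Averkov and Bey (Ref. 3) answered it asymptotically for polygons and a restricted range of degrees.

Here, the question is answered for all dimensions and all degrees, up to a factor polynomial in the dimension. We start from a system

$$Ax=a,\qquad Bx\le b,\tag{1}$$

with $m_a$ equalities and $m_b$ inequalities in $x\in R^n$. Its solution set $S$ is assumed to be nonempty. We write

$$V=\{x\mid Ax=a\},\qquad r=\dim V,\qquad u_i(x)=b_i-B_ix.$$

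A constraint is *redundant* if its removal leaves $S$ unchanged. An inequality is an *implicit equality* if its slack $u_i$ vanishes on $S$. Logarithms have base 2, and all constants in the $O$-notation are absolute.

Suppose that (1) has neither redundant constraints nor implicit equalities, and that $m_b\ge1$. We prove that, for $k\ge2$, a shortest description of $S$ by constraints of degree at most $k$ has length $\lceil m_b/k\rceil$, up to a factor $O(r^9\log2r)$. The set $S$ may be unbounded or degenerate. The lower bound is known; the contribution is the upper bound.

In Section 2, we show that a violated inequality can be detected by a few weighted power sums. With equal weights, their degree is of order $m_b\log m_b$ in fixed dimension. Section 3 supplies weights that remove the logarithm. The main theorem is derived in Section 4, and it is compared with earlier work in Section 5.

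## 2. Violated Constraints

We work in the space of slack vectors. In Sections 2 and 3, $W$ is a linear subspace of $R^M$ of dimension $\nu\ge1$ on which no coordinate vanishes identically. Put

$$\Omega=\{y\in W\mid y_i\ne0,\ \forall i\}.$$

Let $\ell_i\in W^*$ be the $i$th coordinate function. These functions span $W^*$. For $y\in\Omega$, the linear form

$$\varphi_i(y)=\ell_i/y_i$$

takes the value 1 at $y$.

Fix an inner product on $W^*$, and give the exterior powers the induced norms. For a $j$-tuple $I=(i_1,\dots,i_j)$ of indices, $1\le j\le\nu$, define

$$z_I(y)=\frac{\|\ell_{i_1}\wedge\dots\wedge\ell_{i_j}\|}{y_{i_1}\cdots y_{i_j}},\qquad Z_j(y)=\max_I|z_I(y)|>0,$$

the maximum being taken over all $j$-tuples. Thus, $|z_I(y)|$ is the volume of the parallelepiped spanned by the forms $\varphi_i(y)$, $i\in I$. For the empty tuple, set $z_\emptyset=Z_0=1$.

**Lemma 2.1.** If $y\in\Omega$ has a negative coordinate, then there are $j\in\{1,\dots,\nu\}$ and a $j$-tuple $I$ with

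$$z_I(y)\le-Z_j(y)/\nu.$$

**Proof.** Suppose not. We omit the argument $y$. Call a $j$-tuple $I$ *maximal* if $|z_I|=Z_j$, and *positive* if $y_i>0$ for all $i\in I$. The empty tuple has both properties.

Let $I$ be a maximal and positive $j$-tuple, and let $p$ be any index with $y_p<0$. Write

$$\varphi_p=\sum_{i\in I}\alpha_i\varphi_i+\psi,\tag{2}$$

with $\psi$ orthogonal to all $\varphi_i$, $i\in I$. Replacing $i$ by $p$ in $I$ gives a tuple $I'$ with $z_{I'}\le-|\alpha_i|Z_j$. Hence,

$$|\alpha_i|<1/\nu,\qquad\forall i\in I.$$

Assume that $j<\nu$. Appending $p$ to $I$ gives a tuple with value $-Z_j\|\psi\|$, so that $Z_j\|\psi\|<Z_{j+1}/\nu$. By (2), every $(j+1)$-tuple $J$ containing $p$ satisfies

$$|z_J|\le\sum_{i\in I}|\alpha_i|Z_{j+1}+Z_j\|\psi\|<\frac{j+1}{\nu}Z_{j+1}\le Z_{j+1}.$$

This holds whenever $y_p<0$. Therefore, every maximal $(j+1)$-tuple is positive.

By induction, we may take $j=\nu$. Then, $\psi=0$, and evaluating (2) at $y$ gives $\sum\alpha_i=1$. This contradicts $|\alpha_i|<1/\nu$. □

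In a power sum, the negative term provided by Lemma 2.1 may be outweighed by a large number of positive terms. The next definition serves to control that number.

**Definition 2.1.** A *weighting* with parameters $(e,K)$ is a finite family of pairs $(G_w,N_w)$, $w\in\Gamma$. Each $N_w$ is a subset of $\{1,\dots,M\}$, and each $G_w$ is the square of a product of $e$ functions $z_J$, the $J$'s being $\nu$-tuples. It is required that, for every $y\in\Omega$, some $w\in\Gamma$ satisfies both of the following conditions:

(W1) $G_w(y)>0$ and $\sum_{v\in\Gamma}|N_v|^\nu G_v(y)\le KG_w(y)$;

(W2) for every $1\le j\le\nu$ and every $j$-tuple $I$, there is an $I'\in N_w^j$ with $|z_I(y)-z_{I'}(y)|\le Z_j(y)/(8\nu)$.

The single pair $G=1$, $N=\{1,\dots,M\}$ is a weighting with parameters $(0,M^\nu)$. We call it the *trivial weighting*.

**Lemma 2.2.** (*Detection Lemma.*) Suppose that a weighting with parameters $(e,K)$ exists, and put

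$$s=2\nu\lceil\log(8\nu K^2)\rceil.$$

Then, there are $2\nu$ polynomials in $y_1,\dots,y_M$, of degree at most $2M(4e+2s+2)$, such that:

(a) each is nonnegative on the nonnegative orthant of $R^M$;

(b) each is divisible by $y_1\cdots y_M$;

(c) at every $y\in\Omega$ with a negative coordinate, one of them is negative.

**Proof.** For $1\le j\le\nu$, consider the rational functions

$$f_j=\sum_{v\in\Gamma}G_v\sum_{I\in N_v^j}z_I^{2s+1},$$

$$g_j=\sum_{v,v'\in\Gamma}G_vG_{v'}\sum_{I\in N_v^j}\ \sum_{J\in N_{v'}^j}z_Iz_J(z_I-z_J)^{2s}.$$

They are homogeneous in the $z$'s, of degrees $2e+2s+1$ and $4e+2s+2$. Replace every $z_I$, including those in the weights, by $(y_1\cdots y_M)^2z_I$. The latter is zero if $I$ repeats an index. Otherwise, it is a monomial of degree at most $2M$, with nonnegative coefficient, divisible by $y_1\cdots y_M$. The resulting polynomials satisfy (a), (b), and the degree bound. On $\Omega$, they have the same signs as $f_j$ and $g_j$.

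To prove (c), take $j$ from Lemma 2.1 and $w$ from Definition 2.1. Dividing by positive numbers, we may assume that, at $y$, we have $Z_j=1$ and $G_w=1$. The weights of the terms of $f_j$ then add up to at most $K$, and those of $g_j$ to at most $K^2$. Since $(1+1/(4\nu))^{4\nu}\ge2$,

$$(1+1/(4\nu))^{2s}\ge8\nu K^2.\tag{3}$$

Let $z^+$ and $z^-$ be the largest and smallest values of $z_I(y)$ over all $j$-tuples. Then, $z^-\le-1/\nu$, and either $z^+=1$ or $z^-=-1$.

If $z^+\le1/2$, then $z^-=-1$. By (W2) and (3),

$$f_j\le K(1/2)^{2s+1}-(7/8)^{2s+1}<0.$$

If $z^+>1/2$, then $z^+-z^-\ge1+1/(2\nu)$. By (W2), there are $I,J\in N_w^j$ with

$$z_I\ge3/8,\qquad z_J\le-7/(8\nu),\qquad z_I-z_J\ge1+1/(4\nu).$$

By (3), this pair contributes at most $-2K^2$ to $g_j$. A pair contributes a positive amount only if its two values have the same sign. They then differ by at most 1, and the contribution is at most the weight of the pair. Thus, $g_j\le K^2-2K^2<0$. □

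## 3. Weights

We now construct a weighting whose parameters do not depend on $M$. Near a given point, the constraints fall into a bounded number of classes of almost equal forms, and one member of each class suffices. The difficulty is that the classes change from point to point.

For every $w\in\Omega$, fix a $\nu$-tuple $T=(t_1,\dots,t_\nu)$ with $|z_T(w)|=Z_\nu(w)$. Define the $M\times\nu$ matrix $C=C(w)$ by

$$\varphi_i(w)=\sum_{p=1}^\nu c_{ip}\varphi_{t_p}(w).$$

Denote by $C_J$ the matrix formed by the rows listed in a $\nu$-tuple $J$. Denote by $T[p,i]$ the tuple $T$ with $t_p$ replaced by $i$. Then, $C_T$ is the identity matrix, and

$$|\det C_J|\le1,\qquad\det C_{T[p,i]}=c_{ip},\qquad\sum_pc_{ip}=1.\tag{4}$$

The last equation follows by evaluation at $w$.

Call column $q$ *dominant* in row $i$ if $|c_{iq}|\ge1/\nu$. By (4), every row has a dominant column. For $1\le p,q\le\nu$, put

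$$\lambda_{pq}=\max\{|c_{ip}/c_{iq}|\mid q\text{ is dominant in row }i\}\le\nu.$$

Let the maximum be attained at $i(p,q)$, where we take $i(q,q)=t_q$. Set

$$\kappa=1/(16\nu^5).$$

Since $\lambda_{qq}=1$, and fewer than $\nu^2$ pairs have $p\ne q$, we can choose $h\in\{1,\dots,\nu^2\}$ such that no $\lambda_{pq}$ lies in $[\kappa^{h+1},\kappa^h)$. Call the pair $(p,q)$ *strong* if $\lambda_{pq}\ge\kappa^h$. Put

$$\beta=\kappa^{h+1},\qquad\epsilon=4\nu^2\beta\le1/(64\nu^8).$$

All these data depend on $w$.

Next, form a list $L_w$ of $2\nu^2$ tuples, repetitions allowed. Each pair $(p,q)$ contributes $T[q,i(p,q)]$. It also contributes $T[p,i(p,q)]$ if it is strong, and $T$ if it is not. The list contains $T$, and

$$|\det C_J|\ge\kappa^h/\nu,\qquad\forall J\in L_w.\tag{5}$$

Define

$$G_w=\prod_{J\in L_w}z_J^{44\nu^2},\qquad\theta_w(y)=\min_{J\in L_w}\frac{|z_J(y)|}{Z_\nu(y)}\in(0,1].$$

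Divide $[-1,1]$ into $64\nu^3$ intervals of equal length. Call $i$ and $i'$ *equivalent* if $w_iw_{i'}>0$ and, for every $p$, the entries $c_{ip}$ and $c_{i'p}$ lie in the same interval. Let $N_w$ consist of one index from each equivalence class. Then,

$$|N_w|\le2(64\nu^3)^\nu.\tag{6}$$

**Definition 3.1.** The point $w$ *covers* $y\in\Omega$ if, in some basis of $W^*$, the coordinate matrix $\tilde C$ of the forms $\varphi_i(y)$ differs from $C(w)$ by at most $\epsilon$ in every entry.

Every point of $\Omega$ covers itself.

**Lemma 3.1.** If $w$ covers $y$, then $\theta_w(y)\ge\kappa^{\nu^2}/(4\nu)$, and (W2) holds.

**Proof.** The unit vectors are rows of $C$. Hence, each row of $\tilde C-C$ is a combination of rows of $C$ whose coefficients have absolute sum at most $\nu\epsilon$. Multilinearity and (4) give, for every $\nu$-tuple $J$,

$$|\det\tilde C_J-\det C_J|\le(1+\nu\epsilon)^\nu-1\le2\nu^2\epsilon=\kappa^h/(2\nu).\tag{7}$$

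The numbers $|z_J(y)|$ are proportional to the numbers $|\det\tilde C_J|$. The latter are at most 2 for all $J$. By (5), they are at least $\kappa^h/(2\nu)$ for $J\in L_w$. This proves the first assertion.

Let $i$ and $i'$ be equivalent, and let $q$ be dominant in row $i$. Put $J=T[q,i]$ and $J'=T[q,i']$. By (4) and (7), the determinants of $C_J,C_{J'},\tilde C_J,\tilde C_{J'}$ all lie within $1/(16\nu)$ of $c_{iq}$. So, they are nonzero and have the same sign. On the other hand, the definition of $\varphi_i$ gives

$$\frac{\det C_J}{\det C_{J'}}=\gamma\,\frac{w_{i'}}{w_i},\qquad\frac{\det\tilde C_J}{\det\tilde C_{J'}}=\gamma\,\frac{y_{i'}}{y_i},$$

with the same constant $\gamma$. Since $w_iw_{i'}>0$, we obtain

$$y_iy_{i'}>0.\tag{8}$$

Let $\|\cdot\|_y$ be the norm on $W^*$ whose unit ball is the convex hull of $\pm\varphi_1(y),\dots,\pm\varphi_M(y)$. Let $\rho$ be the largest norm of an element of the basis in Definition 3.1. The rows $t_1,\dots,t_\nu$ of $\tilde C$ show that $\rho\le1+\nu\epsilon\rho$, and so $\rho\le2$. Therefore,

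$$\|\varphi_i(y)-\varphi_{i'}(y)\|_y\le2\nu\Big(\frac1{32\nu^3}+2\epsilon\Big)\le\frac1{8\nu^2}.$$

By multilinearity, any $j$ elements of the unit ball span a volume of at most $Z_j(y)$. Thus, replacing one entry of a $j$-tuple $I$ by an equivalent index changes $|z_I(y)|$ by at most $Z_j(y)/(8\nu^2)$. By (8), it leaves the sign of the denominator of $z_I(y)$ unchanged. At most $\nu$ such replacements lead to a tuple in $N_w^j$, which proves (W2). □

The next lemma shows that there are few essentially different points $w$ whose weight is large at a given $y$.

**Lemma 3.2.** (*Counting Lemma.*) Let $y\in\Omega$ and $0<\theta\le1$, and put

$$Q=2\nu^2\kappa^{-\nu^2-1}\theta^{-2}.$$

The set $\{w\in\Omega\mid\theta_w(y)\ge\theta\}$ can be divided into at most $Q^{21\nu^2}$ classes such that any two points in one class cover each other.

**Proof.** Take $w$ in this set. Let $C'$ be the coordinate matrix of the forms $\varphi_i(y)$ in the basis $\varphi_{t_1}(y),\dots,\varphi_{t_\nu}(y)$, where $T$ is the tuple chosen for $w$. With $X_p=y_{t_p}/w_{t_p}$, we have

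$$c'_{ip}=c_{ip}X_p\frac{w_i}{y_i},\qquad\sum_pc'_{ip}=1,\qquad|c'_{ip}|=\left|\frac{z_{T[p,i]}(y)}{z_T(y)}\right|\le\frac1\theta.\tag{9}$$

First, we prove that

$$|c_{ip}|\ge\beta\quad\text{implies}\quad|c'_{ip}|\ge2/Q.\tag{10}$$

Applying (9) to the row $i(p,q)$ gives

$$\lambda_{pq}|X_p/X_q|=\big|z_{T[p,i(p,q)]}(y)\big/z_{T[q,i(p,q)]}(y)\big|.$$

By the choice of $L_w$, this number is at most $1/\theta$ for all pairs, and at least $\theta$ for strong pairs. Now, let $i$ be any row, and let $q$ be dominant in it. For every $p$,

$$|c'_{ip}/c'_{iq}|=|c_{ip}/c_{iq}|\,|X_p/X_q|\le1/\theta.$$

As the row sum of $C'$ is 1, it follows that $|c'_{iq}|\ge\theta/\nu$. If $|c_{ip}|\ge\beta$, then $\lambda_{pq}\ge\beta$. By the choice of $h$, the pair $(p,q)$ is strong, and so $|X_p/X_q|\ge\theta/\nu$. Consequently,

$$|c'_{ip}|=|c'_{iq}|\,|c_{ip}/c_{iq}|\,|X_p/X_q|\ge\beta\theta^2/\nu^2\ge2/Q,$$

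which is (10).

Second, we define the classes. We can write $C'=C(y)H$, where $H$ is the $\nu\times\nu$ submatrix of $C'$ whose rows are listed in the tuple chosen for $y$. By (9), the entries of $H$ lie in $[-Q,Q]$. Divide $[-Q^2,Q^2]$ into at most $Q^{10}-1$ intervals of length at most $Q^{-7}$. For the point $w$, record:

(i) the integer $h$;

(ii) for each entry of $H$, the interval containing it;

(iii) for each ratio $X_q/X_p$, the interval containing it, or the fact that it lies outside $[-Q^2,Q^2]$.

There are at most $\nu^2Q^{20\nu^2}\le Q^{21\nu^2}$ possible records. Points with the same record form a class.

Third, let $w$ and $\bar w$ have the same record, and mark the data of $\bar w$ by bars. The two points have the same $\beta$ and $\epsilon$. The entries of $C(y)$ are at most 1 in absolute value, so corresponding entries of $C'$ and $\bar C'$ differ by at most $\nu Q^{-7}\le1/Q$. Fix a row $i$, and put

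$$P=\{p\mid|c_{ip}|\ge\beta\ \text{ or }\ |\bar c_{ip}|\ge\beta\}.$$

By (9) and (10), both $|c'_{ip}|$ and $|\bar c'_{ip}|$ lie in $[1/Q,Q]$ for $p\in P$. Choose $q$ dominant in row $i$ of $C$. Then, $q\in P$; in particular, $\bar c_{iq}\ne0$ by (9). For $p\in P$, we have

$$\frac{c_{ip}}{c_{iq}}=\frac{c'_{ip}}{c'_{iq}}\cdot\frac{X_q}{X_p},\tag{11}$$

and the same identity holds with bars. We may take $q$ such that $|c_{iq}|$ is largest in its row. Then, (11) gives $|X_q/X_p|\le Q^2$. By (iii), this ratio differs from $\bar X_q/\bar X_p$ by at most $Q^{-7}$. The quotients $c'_{ip}/c'_{iq}$ and $\bar c'_{ip}/\bar c'_{iq}$ are at most $Q^2$ in absolute value, and they differ by at most $2\nu Q^{-4}$. Hence,

$$\left|\frac{c_{ip}}{c_{iq}}-\frac{\bar c_{ip}}{\bar c_{iq}}\right|\le2\nu Q^{-2}+Q^{-5}\le\frac1Q\le\beta,\qquad\forall p\in P.$$

Put $\alpha=\bar c_{iq}/c_{iq}$, so that $|\alpha|\le\nu$. The number $|\bar c_{ip}-\alpha c_{ip}|$ is at most $\beta$ for $p\in P$, and at most $(\nu+1)\beta$ for $p\notin P$. Both rows have sum 1, so $|1-\alpha|\le\nu(\nu+1)\beta$. Therefore,

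$$|\bar c_{ip}-c_{ip}|\le(\nu+1)^2\beta\le\epsilon,\qquad\forall p.$$

Since $i$ was arbitrary, $w$ and $\bar w$ cover each other. □

**Theorem 3.1.** There is a weighting with parameters $(e,K)$ satisfying

$$e=44\nu^4,\qquad\log K=O(\nu^6\log2\nu).$$

**Proof.** Choose points of $\Omega$ one after another, each not covered by any of its predecessors. The matrices $C(w)$ of two chosen points differ by more than $4\nu^2\kappa^{\nu^2+1}$ in some entry. All these matrices lie in a bounded set, so the process stops. We obtain a finite set $\Gamma$ such that every $y\in\Omega$ is covered by some $w\in\Gamma$, while no two points of $\Gamma$ cover each other. Consider the pairs $(G_w,N_w)$, $w\in\Gamma$. Each $G_w$ is the square of a product of $44\nu^4$ functions $z_J$.

Fix $y\in\Omega$, and put $\Lambda=(2\nu^2\kappa^{-\nu^2-1})^{21\nu^2}$. By the counting lemma, at most $\Lambda\theta^{-42\nu^2}$ points $v\in\Gamma$ have $\theta_v(y)\ge\theta$. Moreover,

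$$G_v(y)/Z_\nu(y)^{2e}\le\theta_v(y)^{44\nu^2}.$$

Grouping the points according to $2^{-l-1}<\theta_v(y)\le2^{-l}$, we find

$$\sum_{v\in\Gamma}\frac{G_v(y)}{Z_\nu(y)^{2e}}\le\sum_{l\ge0}\Lambda\,2^{42\nu^2(l+1)}\,2^{-44\nu^2l}\le2^{42\nu^2+1}\Lambda.$$

Let $w\in\Gamma$ cover $y$. By Lemma 3.1, (W2) holds, and

$$G_w(y)/Z_\nu(y)^{2e}\ge\big(\kappa^{\nu^2}/(4\nu)\big)^{2e}.$$

In view of (6), condition (W1) holds with

$$K=\big(2(64\nu^3)^\nu\big)^\nu\cdot2^{42\nu^2+1}\Lambda\cdot\big(4\nu\kappa^{-\nu^2}\big)^{88\nu^4}.$$

Finally, $\log(1/\kappa)=O(\log2\nu)$ gives the bound on $\log K$. □

From now on, we use the notation

$$D(\nu,M)=M\min\{\nu^7\log2\nu,\ \nu^2\log2M\}.$$

This function is increasing in both arguments. Applying the detection lemma to the weighting of Theorem 3.1 or to the trivial weighting, we obtain the following corollary.

**Corollary 3.1.** There are $2\nu$ polynomials of degree $O(D(\nu,M))$ with properties (a), (b), and (c) of Lemma 2.2.

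## 4. Minimal Representation

**Definition 4.1.** A *representation of degree $k$* of $S$ is a finite system of constraints $P(x)=0$ and $P(x)\ge0$ with solution set $S$, the $P$'s being real polynomials of degree at most $k$. The least number of constraints in such a system is denoted by $\mu_k(S)$.

Corollary 3.1 gives no information about points at which some slack is zero. These are treated in the first lemma.

**Lemma 4.1.** Let $W\subset R^M$ be any linear subspace of dimension at most $d$, $d\ge1$. There are $d(d+1)$ polynomials of degree $O(D(d,M))$ such that a point $y\in W$ satisfies $y\ge0$ if and only if all of them are nonnegative at $y$.

**Proof.** Let $E$ range over the supports of the nonzero vectors of $W$, and put

$$W_E=\{y\in W\mid y_i=0,\ \forall i\notin E\}.$$

Regard $W_E$ as a subspace of $R^E$. No coordinate vanishes identically on it. If $\dim W_E=\nu$, Corollary 3.1 provides polynomials $P_{E,1},\dots,P_{E,2\nu}$ in the variables $y_i$, $i\in E$. Define

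$$P_{\nu,l}=\sum_{E:\ \dim W_E=\nu}P_{E,l},\qquad1\le\nu\le d,\quad1\le l\le2\nu.$$

These are $d(d+1)$ polynomials of the required degree. By (a), they are nonnegative for $y\ge0$.

Suppose that $y\in W$ has a negative coordinate. Let $E$ be its support, and let $\nu=\dim W_E$. Consider a support $E'\ne E$ with $\dim W_{E'}=\nu$. If $E'\subset E$, then $W_{E'}=W_E$, which is impossible because $y\notin W_{E'}$. Thus, $y_i=0$ for some $i\in E'$, and (b) gives $P_{E',l}(y)=0$. It follows that

$$P_{\nu,l}(y)=P_{E,l}(y),\qquad\forall l.$$

By (c), one of these numbers is negative. □

The second lemma contains the known lower bounds (Ref. 1, Theorem 4.1; Ref. 4, Proposition 2.1). We include a proof that allows for equalities.

**Lemma 4.2.** Suppose that (1) contains no redundant constraints and no implicit equalities. Then, $\dim S=r=n-m_a$, and $S$ has $m_b$ facets. In every representation of $S$, the inequalities that do not vanish identically on $V$ have degrees adding up to at least $m_b$. A representation of degree 1 contains at least $m_a$ further constraints.

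**Proof.** The rows of $A$ are independent, since otherwise an equality would be redundant. So, $r=n-m_a$. Each $u_i$ is positive somewhere on $S$. Averaging gives a point $x^0\in V$ at which all slacks are positive. Hence, $S$ has interior points relative to $V$.

For each $i$, some point of $V$ violates only the $i$th inequality. The segment joining it to $x^0$ contains a point at which $u_i=0$ and all other slacks are positive. The sets $\{x\in V\mid u_i(x)=0\}$ are therefore distinct hyperplanes of $V$, each containing a facet of $S$.

Consider any representation. Its equalities hold on $S$, and thus on $V$. Let $\Pi$ be the product of the restrictions to $V$ of those inequality polynomials that do not vanish identically on $V$. A point of $S$ with $\Pi\ne0$ is interior to $S$ relative to $V$. So, $\Pi$ vanishes on every facet, and hence on $m_b$ distinct hyperplanes. This gives $\deg\Pi\ge m_b$.

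If the representation is linear, the factors of $\Pi$ are positive at $x^0$. The remaining constraints vanish on $V$. Their common zero set is a linear manifold that, near $x^0$, is contained in $S$. It has dimension $r$, so there are at least $n-r=m_a$ such constraints. □

We can now derive the main result.

**Theorem 4.1.** (*Minimal Representation Theorem for Bounded Degree.*) There is an absolute constant $c$ with the following property. Suppose that the system (1) is feasible, contains no redundant constraints and no implicit equalities, and has $m_b\ge1$. Then, with $r=\dim S$:

(i) $\mu_1(S)=m_a+m_b$;

(ii) there are polynomials $P_1,\dots,P_N$, with $N\le(r+1)(r+2)$, such that

$$S=\{x\in R^n\mid Ax=a,\ P_1(x)\ge0,\dots,P_N(x)\ge0\},$$

$$\deg P_l\le c\,m_b\min\{r^7\log2r,\ r^2\log2m_b\};$$

(iii) for every $k\ge2$,

$$\lceil m_b/k\rceil\le\mu_k(S)\le c\,(r^9\log2r)\,\lceil m_b/k\rceil.$$

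**Proof.** Part (i) and the lower bound in (iii) follow from Lemma 4.2. As $S$ has a facet, $r\ge1$.

Take any $M$ of the inequalities in (1). As $x$ ranges over $V$, their slack vectors span a subspace of $R^M$ of dimension at most $r+1$. Substitute the slacks into the polynomials of Lemma 4.1. This shows that, on $V$, the $M$ inequalities are equivalent to $(r+1)(r+2)$ inequalities of degree

$$O(D(r+1,M))=O(D(r,M)).$$

The case $M=m_b$ is (ii).

For the upper bound in (iii), choose a positive integer $\Delta=O(r^7\log2r)$ such that the degree just obtained is at most $\Delta M$ for all $M$. Since $k\ge2$, the equalities can be replaced by the single constraint $\|Ax-a\|^2=0$.

If $k<\Delta$, keep the linear inequalities. Their number is $m_b\le\Delta\lceil m_b/k\rceil$.

If $k\ge\Delta$, divide the inequalities into groups of at most $\lfloor k/\Delta\rfloor$ members. Since $\lfloor k/\Delta\rfloor\ge k/(2\Delta)$, at most $2\Delta\lceil m_b/k\rceil$ groups are needed. Replace each group by $(r+1)(r+2)$ inequalities of degree at most $k$.

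In both cases,

$$\mu_k(S)\le1+2\Delta(r+1)(r+2)\lceil m_b/k\rceil.\qquad\square$$

By Lemma 4.2, any $N$ inequalities describing $S$ within $V$ include one of degree at least $m_b/N$. For fixed $r$, the degree in (ii) is therefore of the best possible order, for every $S$. The factor in (iii) cannot be made independent of $r$, since an $r$-dimensional polytope needs at least $r$ inequalities, whatever their degrees (Ref. 4, Corollary 2.2).

For simple polytopes, the number of inequalities in (ii) can be made linear in $r$. The use of elementary symmetric functions below follows Ref. 5.

**Corollary 4.1.** In the situation of Theorem 4.1, suppose also that $S$ is bounded and that at most $r$ slacks vanish at any point of $S$. Then, (ii) holds with $N\le3r+3$.

**Proof.** Let $\sigma_j$ be the $j$th elementary symmetric function of $u_1,\dots,u_{m_b}$. For $j\le m_b-r$, it is positive on $S$. By compactness, there is a $\delta>0$ such that these functions are positive on

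$$S_\delta=\{x\in V\mid u_i(x)+\delta\ge0,\ \forall i\}.$$

Apply Corollary 3.1 to the span of the vectors $(u_i(x)+\delta)_i$, $x\in V$. This gives at most $2r+2$ inequalities. Add

$$\prod_i(u_i+\delta)\ge\delta^{m_b},\qquad\sigma_j\ge0\quad(m_b-r<j\le m_b).$$

All these inequalities hold on $S$. Conversely, let $x\in V$ satisfy them. No $u_i(x)+\delta$ is zero, so $x\in S_\delta$ by (c). Then, every $\sigma_j$ is nonnegative at $x$. The polynomial $\prod_i(t+u_i(x))$ thus has no positive root $t$, which means that $x\in S$. □

## 5. Relation with Existing Theory

Part (i) of Theorem 4.1 is the sufficiency part of Telgen's theorem (Ref. 1, Theorem 4.1), which also asserts that every minimal linear system satisfies the hypotheses on redundancy and implicit equalities. Parts (ii) and (iii) show that the same number $m_b$ governs the size of minimal representations in all higher degrees.

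Obuchowska and Caron (Ref. 6) and Obuchowska (Ref. 7) extended Telgen's characterization to systems with convex quadratic and convex analytic constraints. They first minimize the number of nonlinear constraints, so that, for a polyhedral set, they return to the linear representation. Our constraints are not required to be convex, and all of them are counted alike.

By the theorem of Bröcker and Scheiderer (Refs. 8 and 9), a set defined by finitely many nonstrict polynomial inequalities in $R^r$ can be defined by $r(r+1)/2$ of them. Degree bounds in this general setting are studied in Ref. 10. For polyhedra, constructions were given in Refs. 4, 5, and 11, and Averkov and Bröcker (Ref. 2) reached $r$ inequalities. The degrees in these four constructions depend on the shape of the polyhedron. We know of no earlier result, even for polygons, in which the number of inequalities depends only on the dimension while the degree is linear in the number of facets.

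The work closest to part (iii) is that of Averkov and Bey (Ref. 3), who improved an unpublished bound of Henk and Matzke. For polygons with $m_b$ edges and $k\le m_b/\log m_b$, they show that $(1+o(1))m_b/k$ inequalities suffice. In that range, their constant is better than ours. Their polynomials are products of edge slacks, and they prove that $\log m_b$ such products may be needed however large $k$ is. They ask for estimates when $k\ge m_b/\log m_b$, and they note the absence of results in dimension three or more. For nonstrict inequalities, Theorem 4.1 gives the order of magnitude in both cases.

Several of our tools are standard. The boundedness of coordinates in a basis of maximal volume, used in (4), goes back to Auerbach; see also Ref. 12. Replacing a maximum by a sum of high powers is the device behind the approximating polynomials of Refs. 4 and 5. Joining local solutions by multipliers that vanish on the unwanted faces is used in Ref. 2. The choice of $\Gamma$ is the usual construction of a maximal separated set. The degree is made independent of the shape of $S$ by Lemmas 2.1 and 2.2, and linear in $m_b$ by the counting lemma.

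Two questions are not settled here. We do not claim that the powers of $r$ in Theorem 4.1 are best possible. Nor do we prove that a degree linear in $m_b$ can be attained with only $r$ inequalities.
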